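\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\TV}{\mathrm{TV}}

\title{Volatility estimation under one-sided errors\\ with endogenous order flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous semi-martingale $X$ is observed through a point process of quotes above its graph. For homogeneous Poisson quotes of intensity $n$, its quadratic variation can be estimated at rate $n^{-1/3}$. We let the intensity react to past prices and quotes in an arbitrary way, subject only to an upper and a lower bound. The minimax rate is then exactly $(n\log n)^{-1/6}$, however close the two bounds are. The exponent $1/6$ persists for constant volatility if the bounds differ by a factor larger than two. A rate-optimal estimator is built from rare quotes that arrive during steep price declines. When $X$ is a martingale that is only known to lie between a bid and an ask at distance $s$, we give finite-sample confidence intervals with length of order $\sqrt s$ and determine the asymptotic minimax risk exactly.
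\end{abstract}

\section{Introduction}

Suppose that the ask quotes in a limit order book lie above a latent efficient log-price $X$, and that we want to recover the volatility of $X$ from them. Unlike centred errors, one-sided errors locate $X$ through an inequality, which requires neither independence nor a zero mean. One may therefore hope to estimate the volatility without saying how traders place their orders. This paper determines how accurately that can be done.

On a filtered probability space satisfying the usual conditions, let
\begin{equation}\label{ito}
X_t=X_0+\int_0^ta_u\,du+\int_0^t\sigma_u\,dW_u,\qquad t\in[0,1].
\end{equation}
The target is $IV=\langle X\rangle_1=\int_0^1\sigma_t^2\,dt$. We observe an adapted point process $N=\sum_j\delta_{(t_j,y_j)}$ on $(0,1]\times\R$, with distinct times $t_j$, whose predictable compensator is
\begin{equation}\label{comp}
n\,\lambda_{t,y}\,\1(y\ge X_t)\,dt\,dy .
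\end{equation}
Bibinger, Jirak and Rei{\ss} \cite{BJR} introduced this boundary model for a conditionally Poisson process with constant $\lambda$. They proved that the optimal rate is $n^{-1/3}$, which improves on the rate $n^{-1/4}$ under regular noise \cite{GJ,Reiss}. They chose not to model the fine structure of the book, named robustness to misspecification as a main concern, and allowed for violations on finitely many short blocks. Real order flow, however, responds all the time to the state of the book and to past price changes \cite{HLR,FBB}.

We therefore fix constants $0<\lambda_-<\lambda_+$, $0<\sigma_-<\sigma_+$ and $a_+\ge0$, and let $\mathcal P_n$ be the class of all models \eqref{ito}--\eqref{comp} with arbitrary $X_0$ and predictable coefficients such that
\begin{equation}\label{class}
\lambda_-\le\lambda_{t,y}\le\lambda_+,\qquad \sigma_-\le\sigma_t\le\sigma_+,\qquad |a_t|\le a_+ .
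\end{equation}
Nothing else is assumed. The intensity may depend on the distance to the price, on earlier quotes and returns, and on unobserved information. The volatility may in turn depend on the quotes.

Our main result, Theorems \ref{upper} and \ref{lower}, is that the minimax rate for $IV$ over $\mathcal P_n$ equals
\[
r_n=(n\log n)^{-1/6}.
\]
Half of the exponent is lost even if $\lambda_+$ exceeds $\lambda_-$ by only one percent. Theorem \ref{const} shows that the order flow alone can cause this loss: if $\lambda_+>2\lambda_-$, the exponent is $1/6$ already for $X=X_0+\sigma W$ with constant $\sigma$.

The rate is the square root of $(n\log n)^{-1/3}$, the precision with which the price can be located at suitably chosen times. Block minima, on which \cite{BJR} is based, have precision $n^{-1/3}$. We gain the logarithm by waiting for a quote below a rapidly falling barrier. The lower bound faces a different obstacle. The boundary cannot simply be shifted, because by \eqref{class} the support of the intensity determines $X$ exactly. We first generate quotes above a wrong boundary, and then erase the information that would reveal the error. This leaves the law of the quotes unchanged and makes their intensity admissible.

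If bids and asks are both observed, even the bounds on the intensity can be dropped. Suppose only that a continuous local martingale $X$ lies between a bid and an ask whose distance is at most $s$. We show in Theorem \ref{sharp} that the smallest error which can be guaranteed in each direction with probability $1-\alpha>1/2$ is asymptotically
\begin{equation}\label{halfwidth}
\big(4z_\alpha/\sqrt3\big)^{1/2}\;IV^{3/4}\,\sqrt s,\qquad z_\alpha=\Phi^{-1}(1-\alpha),
\end{equation}
where $\Phi$ is the standard normal distribution function. It is attained by the truncated variation of the mid-quote.

Later work on one-sided noise treats spot volatility \cite{B24}, jump detection \cite{BHR} and general tail indices \cite{BGJ}, with errors that are exogenous. For two-sided noise, correlation with the efficient price is documented in \cite{HL}. Estimators are available for particular forms of endogenous noise or sampling \cite{KL,RR,LZZ}. We are not aware of earlier minimax results for quotes whose dependence on the price is left unspecified.

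The proofs borrow several tools. The concatenation in Proposition \ref{forget} is the device used by Brunick and Shreve \cite{BS} for mimicking theorems in the tradition of Gy\"ongy \cite{Gy}. The inequalities that verify its hypothesis have the form of approximate differential privacy, with Laplace and Gaussian masking \cite{DR}. The splitting of a Poisson process in the proof of Theorem \ref{const} is adapted from \cite{BJR}. Truncated variation and its limit theory without noise are due to {\L}ochowski \cite{Lo} and {\L}ochowski and Mi{\l}o\'s \cite{LM}. The cubic function of a reflected process in our least favourable models is known as a shadow price for small transaction costs \cite{KM}, see also \cite{WW}.

Section \ref{sec:est} constructs the estimator and Section \ref{sec:rate} gives its rate. The lower bounds are in Section \ref{sec:low}, and Section \ref{sec:sharp} treats bid and ask quotes. Section \ref{sec:disc} discusses the scope of the results. The longer proofs are in the Appendix.

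\section{Volatility estimation based on falling barriers}\label{sec:est}

Assume that in each time bin of length $h$ we can locate the price, at one stopping time, with an error of order $\eta$. The realized variance of these proxies has a sampling error of order $h^{1/2}$. The errors in the proxies may be correlated with the returns, and then they add a term of order $\eta h^{-1/2}$. The choice $h=\eta$ gives the rate $\sqrt\eta$. Since only one proxy per bin is needed, we can afford to be very selective.

We describe the selection in \emph{microscopic units}: times are multiplied by $n^{2/3}$ and prices by $n^{1/3}$. The intensity becomes $\lambda_{t,y}\1(y\ge X_t)$, the volatility is unchanged, and the drift is bounded by $a_+n^{-1/3}$. Put
\[
\ell=(\log n)^{1/3}
\]
and fix a small constant $\kappa>0$. A \emph{trial} at a deterministic time $t_0$ has two phases. In the first we record the local minimum
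\[
m=\min\{y_j:\ t_0-\ell<t_j\le t_0\}.
\]
In the second we monitor the barrier
\begin{equation}\label{barrier}
b(t)=m-\ell^2-\kappa\ell\,(t-t_0),\qquad t_0\le t\le t_0+4\ell/\kappa .
\end{equation}
The trial is a \emph{success} if a quote with $y_j\le b(t_j)$ arrives in the second phase. Its output is then the first such quote, denoted by $(\tau,\hat X)$.

Seen from the barrier, the price has an upward drift of about $\kappa\ell$. When it is below the barrier at all, it is therefore typically within a distance of order $1/\ell$. A quote between the two then locates $X$ to this accuracy, whatever the shape of the intensity. The probability of catching up with the barrier decays exponentially in $\ell^3$, and polynomially many trials are available. This explains the choice of $\ell$.

Now return to the original units and divide $[0,1]$ into $h_n^{-1}=\lceil(n\log n)^{1/3}\rceil$ equal bins. Fill each bin with as many disjoint trials as possible. Their number is of order $n^{1/3}(\log n)^{-2/3}$. Let $(\tau_k,\hat X_k)$ be the output of the first success in bin $k$, and set
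\begin{equation}\label{est}
\widehat{IV}_n=\sum_{k=2}^{h_n^{-1}}\big(\hat X_k-\hat X_{k-1}\big)^2 .
\end{equation}
If some bin contains no success, put $\widehat{IV}_n=0$.

\section{The convergence rate of the estimator}\label{sec:rate}

The following proposition, proved in Appendix \ref{app:A}, shows that successes are both frequent enough and accurate.

\begin{prop}\label{trial}
There is $\kappa_0>0$, depending only on $\lambda_-,\sigma_-,\sigma_+$, with the following property. For $0<\kappa\le\kappa_0$ there are $C$ and $n_0$ such that, for all $n\ge n_0$, all models in $\mathcal P_n$ and every trial, the success event $\mathcal S$ satisfies in microscopic units
\[
\P(\mathcal S\mid\F_{t_0-\ell})\ge\tfrac14n^{-1/6},\qquad
\E\big[(\hat X-X_\tau)^2\1_{\mathcal S}\mid\F_{t_0-\ell}\big]\le C\ell^{-2}\,\P(\mathcal S\mid\F_{t_0-\ell}).
\]
\end{prop}

\begin{thm}\label{upper}
For $0<\kappa\le\kappa_0$ the estimator \eqref{est} satisfies
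\[
\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{\P\in\mathcal P_n}\P\Big(|\widehat{IV}_n-IV|>C(n\log n)^{-1/6}\Big)=0 .
\]
\end{thm}

\begin{proof}
For large $n$ each bin contains at least $n^{1/4}$ trials. Some bin therefore lacks a success with probability at most $h_n^{-1}\exp(-n^{1/12}/4)\to0$. In such a bin let $\tau_k$ be the right endpoint and $e_k=0$. Otherwise put $e_k=\hat X_k-X_{\tau_k}$.

Multiply the second inequality of Proposition \ref{trial} by the indicator that all earlier trials in the bin failed, take expectations and sum over the trials. In the original units this gives $\E e_k^2\le Cn^{-2/3}\ell^{-2}=O(h_n^2)$. Hence $\E\sum_k(e_k-e_{k-1})^2=O(h_n)$.

The $\tau_k$ are stopping times with $\tau_k-\tau_{k-1}\le2h_n$. It\^o's formula and \eqref{class} thus give
\[
\E\Big|\sum_k(X_{\tau_k}-X_{\tau_{k-1}})^2-IV\Big|=O(h_n^{1/2}).
\]
By the Cauchy--Schwarz inequality the cross term in \eqref{est} is also $O(h_n^{1/2})$ in $L^1$. All bounds are uniform over $\mathcal P_n$, and $h_n^{1/2}\le r_n$.
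\end{proof}

\section{Lower bounds for the rate of convergence}\label{sec:low}

The rate cannot be improved, and this is true even without drift.

\begin{thm}\label{lower}
For all $\lambda_-<\lambda_+$, $\sigma_-<\sigma_+$ and $a_+\ge0$ there is $\varepsilon>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\hat I}\ \sup_{\P\in\mathcal P_n}\P\Big(|\hat I-IV|\ge\varepsilon(n\log n)^{-1/6}\Big)>0,
\]
where $\hat I$ ranges over all estimators based on $N$.
\end{thm}

The volatilities used in the proof are close to a constant, but they fluctuate rapidly. The next result has no such fluctuations.

\begin{thm}\label{const}
Let $\lambda_+>2\lambda_-$ and $\sigma_0\in(\sigma_-,\sigma_+)$. For large $n$ there are two models in $\mathcal P_n$, with $X=X_0+\sigma_0W$ and $X=X_0+\sigma_nW$ respectively, such that $\sigma_n$ is a constant,
\[
\sigma_n^2-\sigma_0^2\asymp n^{-1/6}(\log n)^{-4},
\]
and the total variation distance between the two laws of $N$ tends to zero.
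\end{thm}

For both proofs fix $\sigma_0\in(\sigma_-,\sigma_+)$ and rescale time and price so that $n\lambda_+$ becomes $1$ and $\sigma_0^2$ becomes $2$. The time horizon is then
\[
T=(n\lambda_+\sigma_0/\sqrt2)^{2/3},\qquad\text{and}\qquad IV=\sigma_0^2\langle X\rangle_T/(2T).
\]
We treat $T$ as an integer; otherwise the last of the unit blocks below is shorter. Call a model \emph{admissible} if it has no drift, its intensity above $X$ lies in $[\rho_0,1]$ with $\rho_0=\lambda_-/\lambda_+$, and $\sigma_t^2$ lies in $\mathcal J=[2\sigma_-^2/\sigma_0^2,\,2\sigma_+^2/\sigma_0^2]$. Admissible models belong to $\mathcal P_n$ once the scaling is undone. We write $\|\P-\Q\|=\sup_E|\P(E)-\Q(E)|$.

The argument has three steps.
\begin{enumerate}
\item We generate Poisson quotes of intensity one above a boundary $H=X+D$, with a \emph{gap} $D\ge0$. Prices $X$ with different volatilities are chosen so that $H$ has the same law, or nearly so. These models are not admissible, since their intensity vanishes between $X$ and $H$.
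\item We make the gap hard to detect. An observer who sees all past quotes, but sees the price only on the current unit block, must be unable to rule out $D=0$.
\item At every integer time we discard everything except the current price and the past quotes. The intensity at a point then becomes that observer's conditional probability that the point lies above $H$. By step 2 it is bounded below everywhere above $X$.
\end{enumerate}

The first two steps are carried out in Appendix \ref{app:B}. For the third, define a \emph{reference system} to be a filtered space carrying an It\^o process $dX_t=\alpha_t\,dt+\sigma_t\,dW_t$ with $\E\int_0^T(\alpha_t^2+\sigma_t^2)\,dt<\infty$, a continuous adapted process $D\ge0$, and a point process $N$ with compensator $\1(y\ge X_t+D_t)\,dt\,dy$. Write $N|_I$ for the quotes with times in $I$, and put
\[
\mathcal E_k=\sigma\big(X|_{[k,k+1]},\,N|_{[0,k+1]}\big),\qquad k=0,\dots,T-1 .
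\]

\begin{prop}\label{forget}
Fix $\rho>\rho_0$. Suppose that a reference system satisfies, for every $k$:
\begin{enumerate}
\item[(i)] $\sigma_t^2\in\mathcal J$ on $[k,k+1]$ with probability at least $1-n^{-2}$;
\item[(ii)] there is an event $\Gamma_k$, on which $D$ vanishes throughout $[k,k+1]$, such that
\begin{equation}\label{hide}
\P(E\cap\Gamma_k)\ge\rho\,\P(E)-n^{-2}\qquad\text{for all }E\in\mathcal E_k .
\end{equation}
\end{enumerate}
Then there are laws $\P^*$ and $\P^\circ$ of $(X,N)$ such that $\P^*$ agrees with $\P$ on every $\mathcal E_k$, $\P^\circ$ comes from an admissible model, and
\begin{equation}\label{repair}
\|\P^*-\P^\circ\|\le C\Big(\E\int_0^T\alpha_t^2\,dt\Big)^{1/2}+CTn^{-2},
\end{equation}
where $C$ depends only on $\rho-\rho_0$ and $\mathcal J$. If $\sigma^2$ is a constant in $\mathcal J$, it is the same constant under $\P^\circ$. If $D\equiv0$, one may take $\P^*=\P$.
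\end{prop}

Since $N$ is $\mathcal E_{T-1}$-measurable, it has the same law under $\P^*$ as under $\P$.

\begin{proof}
\emph{Projection.} For $t\in[k,k+1]$ let $\F_t^k$ be the usual augmentation of $\sigma(X|_{[k,t]},N|_{[0,t]})$, with terminal $\sigma$-field $\mathcal E_k$. Let $Q_t=\P(\Gamma_k\mid\F^k_t)$, taken c\`adl\`ag. In this filtration $X$ has the same quadratic variation, and its drift $\bar\alpha$ is the optional projection of $\alpha$. The intensity of $N$ is the predictable projection of $\1(y\ge X_t+D_t)$. Because
\[
\1_{\Gamma_k}\1(y\ge X_t)\le\1(y\ge X_t+D_t)\le\1(y\ge X_t),
\]
it equals $\bar\lambda_{t,y}\1(y\ge X_t)$ with $Q_{t-}\le\bar\lambda_{t,y}\le1$.

Let $S_k=\inf\{t\in[k,k+1]:Q_t<\rho_0\}$ and $E=\{S_k<\infty\}$. Optional stopping and \eqref{hide} give
\[
\rho_0\P(E)\ge\E[Q_{S_k}\1_E]=\P(E\cap\Gamma_k)\ge\rho\,\P(E)-n^{-2}.
\]
Thus $\P(S_k<\infty)\le n^{-2}/(\rho-\rho_0)$, and $\bar\lambda\ge\rho_0$ on the block up to time $S_k$.

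\emph{Concatenation.} Define $\P^*$ recursively, starting from the law of $X_0$. Given the paths up to time $k$, draw $(X|_{[k,k+1]},N|_{(k,k+1]})$ from its regular conditional $\P$-law given $(X_k,N|_{[0,k]})$. For $k\ge1$ the latter pair is $\mathcal E_{k-1}$-measurable, so by induction $\P^*=\P$ on each $\mathcal E_k$.

Under $\P^*$ the path $X|_{[0,k]}$ is conditionally independent of $\mathcal E_k$ given $(X_k,N|_{[0,k]})$. Hence every $(\F_t^k)$-martingale remains a martingale on $[k,k+1]$ in the full natural filtration of $(X,N)$. In that filtration the drift, volatility and intensity under $\P^*$ are therefore given, block by block, by the functionals $\bar\alpha$, $\sigma$ and $\bar\lambda$ above.

\emph{Repair.} Let $S$ be the minimum of all $S_k$, the first time at which $\int_0^t\1(\sigma_u^2\notin\mathcal J)\,du$ becomes positive, and the first time at which $\int_0^t\bar\alpha_u^2\,du=1$. Jensen's inequality gives $\E^*\int\bar\alpha^2\le\E\int\alpha^2$. So $\P^*(S\le T)$ is bounded by an expression of the form \eqref{repair}. After $S$, continue $X$ as a Brownian motion of variance $2$, or of the given constant variance, with Poisson quotes of intensity one above it.

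Finally remove the drift by Girsanov's theorem, which applies because $\int_0^{S\wedge T}\bar\alpha^2/\sigma^2$ is bounded. The density process is continuous, so the compensator of $N$ does not change \cite[Theorem III.3.17]{JS}. The resulting model is admissible. The relative entropy of this last step is $\frac12\E^*\int_0^{S\wedge T}\bar\alpha^2/\sigma^2$, and Pinsker's inequality yields \eqref{repair}. If $D\equiv0$, apply the repair step directly to the reference system.
\end{proof}

\section{The exact minimax risk for bid and ask quotes}\label{sec:sharp}

In this section $X$ is any continuous local martingale on $[0,1]$ and $IV=\langle X\rangle_1$. We observe c\`adl\`ag processes $B$ and $A$ with
\begin{equation}\label{corridor}
B_t\le X_t\le A_t,\qquad A_t-B_t\le s,\qquad t\in[0,1],
\end{equation}
where $s$ is known. They are otherwise arbitrary. For example, they may be piecewise constant, confined to a tick grid, or set strategically.

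The truncated variation of a path $f$ at level $c>0$ is
\[
\TV^c(f)=\sup_{q}\ \sup_{0\le u_0<\dots<u_q\le1}\ \sum_{i=1}^q\big(|f(u_i)-f(u_{i-1})|-c\big)_+ .
\]
Increments of $X$ and of the mid-quote $Y=(A+B)/2$ differ by at most $s$. Hence, for all $c>0$,
\begin{equation}\label{sandwich}
\TV^{c+s}(Y)\le\TV^c(X),\qquad \TV^{c+s}(X)\le\TV^c(Y).
\end{equation}
This leads to a confidence interval that needs neither asymptotics nor a bound on the volatility.

\begin{prop}\label{ci}
Let $c>s$ and $x>0$. Under \eqref{corridor}, with probability at least $1-2e^{-x}$,
\[
\frac{c^2}{c+s}\Big(\TV^{c+s}(Y)-\frac{xc^2}{2s}\Big)\le IV\le\frac{c^2}{c-s}\Big(\TV^{c-s}(Y)+\frac{xc^2}{2s}+c\Big).
\]
For fixed $X$ and $x$, and $c\asymp\sqrt s\to0$, the length of this interval is $O_\P(\sqrt s)$.
\end{prop}

For the exact constant we use Huber's criterion \cite{Hu}, the larger of the probabilities of overshooting and undershooting. For $v>0$ let $\mathcal C_s(v)$ be the class of all models \eqref{corridor} with $|IV-v|\le s^{1/3}$ almost surely. For $x>0$ and an estimator $\hat I$ based on $(A,B)$, put
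\[
\mathcal R_s(\hat I;v,x)=\sup_{\P\in\mathcal C_s(v)}\max\Big\{\P\big(\hat I-IV>x\sqrt s\big),\ \P\big(IV-\hat I>x\sqrt s\big)\Big\}.
\]
Let $\tilde v$ be the smallest multiple of $s^{1/4}$ that exceeds $\sqrt s\,\TV^{\sqrt s}(Y)$, and define
\begin{equation}\label{tvest}
\widetilde{IV}_s=\hat c\;\TV^{\hat c}(Y),\qquad \hat c=2\tilde v\sqrt s/x .
\end{equation}
This estimator does not use $v$.

\begin{thm}\label{sharp}
For all $v,x>0$,
\[
\lim_{s\to0}\ \inf_{\hat I}\mathcal R_s(\hat I;v,x)=\lim_{s\to0}\mathcal R_s(\widetilde{IV}_s;v,x)=\Phi\Big(-\frac{\sqrt3\,x^2}{4v^{3/2}}\Big).
\]
\end{thm}

Setting the right-hand side equal to $\alpha$ gives \eqref{halfwidth}. Both results are proved in Appendix \ref{app:C}. The least favourable quotes are adapted, so the limit is the same if $A$ and $B$ are not allowed to anticipate the price.

\section{Discussion}\label{sec:disc}

The boundary model combines two assumptions: quotes lie on one side of the price, and they are spread homogeneously there. Our results separate the two. One-sidedness with a bounded supply of quotes gives consistency under arbitrary endogeneity, at the rate $r_n$. The faster rate $n^{-1/3}$ depends on further knowledge of the order flow. Quote data cannot confirm this knowledge, because under the concatenated laws in Appendix \ref{app:B} the quotes have exactly the distribution of a homogeneous Poisson process above a continuous semi-martingale.

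The least favourable intensities in Theorem \ref{lower} equal $n\lambda_+$ outside a layer above the price whose width is of order $(n\log n)^{-1/3}$. A smoothness assumption on $y\mapsto\lambda_{t,y}$ that is uniform in $n$ would exclude them. Such an assumption is restrictive, though. In this model $n^{-1/3}$ is the typical distance between the best quotes and the price, so it would force order placement to be flat on the scale of the spread.

The barrier estimator serves to identify the rate, and we do not claim that its logarithmic gain is visible at realistic sample sizes. The procedures of Section \ref{sec:sharp} are simpler. For a daily volatility of $2\%$ and a spread of one basis point, \eqref{halfwidth} with $\alpha=0.025$ amounts to about $15\%$ of $IV$.

Several questions remain open. For constant volatility our bounds differ by a power of $\log n$, and Theorem \ref{const} does not cover $\lambda_+\le2\lambda_-$. We have not treated price jumps. Finally, the constant in Theorem \ref{sharp} is for martingales. A drift bounded by $a_+$ changes the stochastic integral in Lemma \ref{reflect}(a) by at most $ca_+$, which preserves the rate $\sqrt s$ but may alter the constant.

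\appendix

\section{Proofs of Section \ref{sec:rate}}\label{app:A}

\begin{proof}[Proof of Proposition \ref{trial}]
We may replace $\P$ by $\P(\cdot\mid G)$ for $G\in\F_{t_0-\ell}$ with $\P(G)>0$, so it suffices to prove the unconditional bounds. Take $n$ so large that $|a_t|\le1$ in microscopic units, $\ell\ge8$ and $\kappa\ell\ge2$. If a counting process $J$ has a continuous compensator $\Lambda$, then $\1(J=0)e^{\Lambda}$ is a nonnegative local martingale. Therefore
\begin{equation}\label{void}
\P(J_t=0,\ \Lambda_t\ge z)\le e^{-z}.
\end{equation}

\emph{Step 1: the first phase.} Let $u\ge\ell^2$ and $x=X_{t_0-\ell}$. Let $\Omega_u$ be the event that $|X_t-x|\le u/4$ on $[t_0-\ell,t_0]$. The drift contributes at most $\ell\le u/8$, so the exponential martingale inequality gives
\[
\P(\Omega_u^c)\le2\exp\Big(-\frac{u^2}{128\sigma_+^2\ell}\Big)\le2\exp\Big(-\frac{\ell u}{128\sigma_+^2}\Big).
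\]
On $\Omega_u$ the box $(t_0-\ell,t_0]\times[x+u/4,x+u/2]$ has compensator at least $\lambda_-\ell u/4$. If $\Omega_u$ occurs and the box contains a quote, then $|m-X_{t_0}|\le3u/4$. With $c_0=\min\{1/(128\sigma_+^2),\lambda_-/4\}$, inequality \eqref{void} yields
\[
\P(|m-X_{t_0}|>u)\le3e^{-c_0\ell u},\qquad u\ge\ell^2 .
\]
Put $Z_t=b(t)-X_t$, so that $Z_{t_0}=m-X_{t_0}-\ell^2$. Since $\ell^3=\log n$, we obtain
\begin{equation}\label{start}
\P(Z_{t_0}<-2\ell^2)\le3n^{-c_0},\qquad \E(Z_{t_0})_+^3+\E(Z_{t_0})_+^4\le Cn^{-c_0},
\end{equation}
and $(Z_{t_0})_+$ has moments of all orders. In the second phase
\[
dZ_t=-(\kappa\ell+a_t)\,dt-\sigma_t\,dW_t .
\]

\emph{Step 2: the success probability.} Let $\Q$ be the Girsanov transform on the second phase under which $dZ_t=\kappa\ell\,dt-\sigma_t\,dW_t^{\Q}$. It agrees with $\P$ on $\F_{t_0}$ and leaves the compensator of $N$ unchanged. The change of drift is at most $3\kappa\ell$, so the relative entropy satisfies
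\[
\mathrm{KL}(\Q\,|\,\P)\le\frac12\cdot\frac{9\kappa^2\ell^2}{\sigma_-^2}\cdot\frac{4\ell}{\kappa}=\frac{18\kappa}{\sigma_-^2}\log n .
\]
By \eqref{start} and Doob's inequality, with $\Q$-probability tending to one uniformly, $Z_{t_0}\ge-2\ell^2$ and $|\int_{t_0}^t\sigma\,dW^{\Q}|\le\ell^2/2$ throughout the phase. Then $Z_t\ge\ell^2/2$ for $3\ell/\kappa\le t-t_0\le4\ell/\kappa$, and the region below the barrier has compensator at least $\lambda_-\ell^3/(2\kappa)$. By \eqref{void}, $\Q(\mathcal S)\ge1/2$ for large $n$. The entropy inequality $\Q(\mathcal S)\log(1/\P(\mathcal S))\le\mathrm{KL}(\Q\,|\,\P)+\log2$ now gives $\P(\mathcal S)\ge\frac14n^{-36\kappa/\sigma_-^2}$. With $\kappa_0=\sigma_-^2\min\{1/6,c_0/2\}/36$ we conclude that
\begin{equation}\label{succ}
\P(\mathcal S)\ge\tfrac14\max\{n^{-1/6},\,n^{-c_0/2}\}.
\end{equation}

\emph{Step 3: the accuracy.} If the trial fails, let $\tau$ be the end of the second phase. Put $I_q=\E\int_{t_0}^\tau(Z_t)_+^q\,dt$. Integrating against the compensator up to time $\tau$ gives
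\begin{equation}\label{compens}
\P(\mathcal S)\ge\lambda_-I_1,\qquad \E\big[(\hat X-X_\tau)^2\1_{\mathcal S}\big]\le\lambda_+I_3/3 .
\end{equation}
For $q=2,3$ apply It\^o's formula to $(Z_t)_+^{q+1}$. Since $\kappa\ell+a_t\ge\kappa\ell/2$,
\[
0\le\E(Z_\tau)_+^{q+1}\le\E(Z_{t_0})_+^{q+1}-\frac{q+1}2\,\kappa\ell\,I_q+\frac{(q+1)q}2\,\sigma_+^2I_{q-1}.
\]
By \eqref{start}, $I_q\le C\ell^{-1}I_{q-1}+Cn^{-c_0}$, and so $I_3\le C\ell^{-2}I_1+Cn^{-c_0}$. By \eqref{succ}, $n^{-c_0}\le\ell^{-2}\P(\mathcal S)$ for large $n$. Inserting these bounds in \eqref{compens} completes the proof.
\end{proof}

\section{Proofs of Section \ref{sec:low}}\label{app:B}

\subsection{Auxiliary results}

For a continuous local martingale $M$ and $c>0$, let $Z^c=M-K^c$ be its Skorokhod reflection in $[-c/2,c/2]$, started at $Z^c_0=0$. The process $K^c$ is continuous, adapted and of finite variation. It increases only when $Z^c=c/2$ and decreases only when $Z^c=-c/2$; see \cite[Section 2]{Lo} for an explicit construction. Put
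\[
U=2Z^c/c\in[-1,1],\qquad g(u)=(3u-u^3)/2 .
\]
On $[-1,1]$ we have $|g|\le1$ and $0\le g'\le3/2$, and $g'$ has average one. Since $g'(\pm1)=0$, It\^o's formula has no reflection term:
\begin{equation}\label{cubic}
dg(U)=\frac2c\,g'(U)\,dM-\frac6{c^2}\,U\,d\langle M\rangle .
\end{equation}
Facts of the following kind underlie the limit theory in \cite{Lo,LM}. We give the short proofs because we need bounds that are uniform in $M$.

\begin{lem}\label{reflect}
\begin{enumerate}
\item[(a)] $-\frac34c^2\le c\,\TV^c(M)-\langle M\rangle_1-2\int_0^1Z^c\,dM\le0$.
\item[(b)] If $f$ is continuous on $[-1,1]$ with average $\bar f$, then
\[
\E\Big(\int_0^t(f(U)-\bar f)\,d\langle M\rangle\Big)^2\le C_f\big(c^4+c^2\,\E\langle M\rangle_t\big).
\]
\item[(c)] $|Z^c-Z^{c'}|\le|c-c'|/2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $|K|$ be the total variation of $K^c$ on $[0,1]$. It\^o's formula for $(Z^c)^2$ gives
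\[
c|K|=\langle M\rangle_1+2\int_0^1Z^c\,dM-(Z_1^c)^2 .
\]
Increments of $M$ and $K^c$ differ by at most $c$, so $\TV^c(M)\le|K|$. Conversely, $K^c$ has finitely many alternating monotone runs. Take the partition formed by $0$ and the last point of increase or decrease in each run. On it, the first absolute increment of $M$ exceeds that of $K^c$ by $c/2$, and every later one does so by $c$. Hence $\TV^c(M)\ge|K|-c/2$.

(b) Choose $F$ with $F''=f-\bar f$ and $F'(\pm1)=0$. By It\^o's formula the integral equals $\frac{c^2}2(F(U_t)-F(0))-c\int_0^tF'(U)\,dM$.

(c) While $K^c-K^{c'}>|c-c'|/2$, the process $K^c$ cannot increase, because $Z^c=c/2$ would force $Z^{c'}>c'/2$. Likewise $K^{c'}$ cannot decrease. The difference starts at zero and so never exceeds $|c-c'|/2$. Now exchange $c$ and $c'$.
\end{proof}

We also need two elementary comparisons. For a fixed block $k$, let $\Pi_f$ be the law of the Poisson process of intensity one above a continuous function $f$ on $[0,k+1]$. If $\tilde f\le f$, then $\Pi_f$ is $\Pi_{\tilde f}$ conditioned on having no point between the two graphs. Thus
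\begin{equation}\label{lowering}
\Pi_f\le\exp\Big(\int_0^{k+1}(f-\tilde f)\,dt\Big)\,\Pi_{\tilde f}.
\end{equation}
Next let $W'$ be a Brownian motion and $\psi$ a deterministic Cameron--Martin shift with $\|\psi\|^2=\int\dot\psi^2\le2\theta$. Under the law of $W'-\psi$, its log-likelihood ratio with respect to the law of $W'$ is $N(\|\psi\|^2/2,\|\psi\|^2)$. Hence, for every functional $0\le F\le1$,
\begin{equation}\label{gauss}
\E F(W'-\psi)\le e^\theta\,\E F(W')+\exp\Big(-\frac{(\theta-\|\psi\|^2/2)^2}{2\|\psi\|^2}\Big).
\end{equation}

In both reference systems below, $N$ consists of the points $(t_j,H_{t_j}+z_j)$, where $H=X+D$ and $(t_j,z_j)$ is an independent Poisson process of intensity one on $[0,T]\times[0,\infty)$. For $E\in\mathcal E_k$ and a path $x$, we write $\Pi_f(E;x)$ for the $\Pi_f$-probability of the section of $E$ at $X|_{[k,k+1]}=x|_{[k,k+1]}$. Then $\P(E)=\E\,\Pi_H(E;X)$.

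\subsection{Proof of Theorem \ref{lower}}

\emph{The reference system.} Recall that $\ell=(\log n)^{1/3}$. Take the following independent objects: a Brownian motion $W$, a Brownian motion $W'$ started at time $-\ell$, variables $\gamma_0,\gamma_1,\dots$ with density $e^{-|x|}/2$, and a Bernoulli variable $\zeta$ with parameter $p$. The $\gamma_k$ and $\zeta$ belong to the initial $\sigma$-field. For a large constant $\mathcal K$ put
\[
c=\mathcal K\,T^{1/4}\ell^{-1/2},\qquad \delta=\frac1{\ell c}\asymp r_n .
\]
Let $U$ be the normalized reflection of $W$ at level $c$, and set $\xi=(1+g(U))/(2\ell)$. Then $0\le\xi\le1/\ell$, and by \eqref{cubic}
\[
d\xi_t=\delta g'(U_t)\,dW_t-\frac{3U_t}{\ell c^2}\,dt .
\]
Define
\[
H_t=W_t+W'_t+\int_0^t\gamma_{\lfloor u\rfloor}\,d\xi_u,\qquad D=\zeta\xi,\qquad X=H-D .
\]
The boundary $H$ does not involve $\zeta$, so the law of $N$ does not depend on $p$. On block $k$ the price has
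\begin{equation}\label{vol}
\sigma_t^2=1+\big(1+(\gamma_k-\zeta)\delta g'(U_t)\big)^2,\qquad \alpha_t=-(\gamma_k-\zeta)\frac{3U_t}{\ell c^2}.
\end{equation}
The role of $\gamma_k$ is to prevent the volatility from revealing $\zeta$. Since $\E(\gamma_k-\zeta)^2\le3$, we have $\E\int_0^T\alpha_t^2\,dt\le27\mathcal K^{-4}$. Condition (i) of Proposition \ref{forget} holds for large $n$, because $\P(|\gamma_k|>2\log n)=n^{-2}$ and $\delta\log n\to0$.

\emph{The gap is hard to detect.} Fix $k$ and $E\in\mathcal E_k$. Put
\[
\psi_t=\xi_k\min\{(t-k+\ell)_+/\ell,\,1\}.
\]
Let $\tilde H$ be defined like $H$, with $W'-\psi$ in place of $W'$ and $\gamma_k-1$ in place of $\gamma_k$. Then $\tilde H=H-\psi$ on $[0,k]$ and $\tilde H=H-\xi$ on $[k,k+1]$. So $H-\tilde H$ is nonnegative, and its integral over $[0,k+1]$ is at most $(\ell+1)/\ell\le2$. By \eqref{lowering},
\[
\P(E\mid\zeta=1)=\E\,\Pi_H(E;\tilde H)\le e^2\,\E\,\Pi_{\tilde H}(E;\tilde H).
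\]
Given $W$, the shift $\psi$ is deterministic, and
\[
\|\psi\|^2\le\ell^{-3}=1/\log n .
\]
Undoing it by \eqref{gauss} with $\theta=3$ costs a factor $e^3$ and an additive term at most $n^{-3}$. Undoing the shift of $\gamma_k$ costs a factor $e$. Since $\E\,\Pi_H(E;H)=\P(E\mid\zeta=0)$, we obtain for large $n$
\[
\P(E\mid\zeta=1)\le e^6\,\P(E\mid\zeta=0)+n^{-2}.
\]
Consequently \eqref{hide} holds with $\Gamma_k=\{\zeta=0\}$ and $\rho=(1-p)/(1-p+pe^6)$. Fix $p>0$ so small that $\rho>\rho_0$.

Let $\P_p^*$ and $\P_p^\circ$ be the laws given by Proposition \ref{forget}. For the parameter value $0$ we have $D\equiv0$. In that case let $\P_0^*$ be the reference law itself and $\P_0^\circ$ its admissible version. The law of $N$ is the same under $\P_0^*$ and $\P_p^*$, and
\begin{equation}\label{close}
\|\P_0^*-\P_0^\circ\|+\|\P_p^*-\P_p^\circ\|\le C\mathcal K^{-2}+o(1),
\end{equation}
with $C$ independent of $\mathcal K$.

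\emph{The targets are separated.} Put $R=(\langle X\rangle_T-2T)/(\delta T)=T^{-1}\sum_kR_k$, where $R_k=\delta^{-1}\int_k^{k+1}(\sigma_t^2-2)\,dt$. In the reference system, \eqref{vol} gives
\[
R_k=2(\gamma_k-\zeta)\int_k^{k+1}g'(U_t)\,dt+\delta(\gamma_k-\zeta)^2\int_k^{k+1}g'(U_t)^2\,dt .
\]
Under $\P_0^*$ we have $R\to0$ in $L^2$, because the $\gamma_k$ are centred, independent, and independent of $W$.

Each $R_k$ is $\mathcal E_k$-measurable, so its law under $\P_p^*$ is its reference law. By Minkowski's inequality, $\E_p^*R^2\le C_1^2$ for an absolute constant $C_1$. By Lemma \ref{reflect}(b) and $c^2=o(T)$, we have $\E_p^*R\to-2p$. The bound $\E_p^*[-R]\le p+C_1\P_p^*(R\le-p)^{1/2}$ then shows that, for large $n$,
\[
\P_p^*(R\le-p)\ge q:=p^2/(4C_1^2).
\]

\emph{Conclusion.} Let $\hat R$ be any estimator of $R$. The event $\{\hat R\le-p/2\}$ has the same probability under $\P_0^*$ and $\P_p^*$. Therefore
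\begin{align*}
q&\le\P_p^*(|\hat R-R|\ge p/4)+\P_0^*(\hat R\le-p/2)\\
&\le\P_p^*(|\hat R-R|\ge p/4)+\P_0^*(|\hat R-R|\ge p/4)+o(1),
\end{align*}
uniformly in $\hat R$. Choose $\mathcal K$ so that $C\mathcal K^{-2}\le q/2$ in \eqref{close}. Then under one of the admissible laws $\P_0^\circ$ and $\P_p^\circ$, the event $|\hat R-R|\ge p/4$ has probability at least $q/4-o(1)$. Since $IV=\sigma_0^2(1+\delta R/2)$ and $\delta\asymp r_n$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{const}}

Here the boundary is the maximum of two prices with different constant volatilities. Each is the larger one about half of the time, and we show that the quotes do not reveal which.

\emph{The reference systems.} Put
\[
L=\log n,\qquad h=\lceil T^{1/2}L^{-2}\rceil,\qquad \eta=L^{-3}h^{-1/2},\qquad \delta=\eta L^{-2}\asymp n^{-1/6}L^{-4}.
\]
Let $\W$ be a two-sided planar Brownian motion with $\W_0=0$, and let $W'$ be an independent Brownian motion started at time $-h$. Let $v_0=(1,0)$, $v_1=(1+\delta,\eta)$ and $w=v_1-v_0$. Define
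\[
\bar\W_t=\frac1h\int_{t-h}^t\W_u\,du,\qquad \Delta_t=w\cdot(\W_t-\bar\W_t),
\]
and, for $i=0,1$,
\[
X^i=W'+v_i\cdot\W,\qquad D^0=\Delta_+,\qquad D^1=(-\Delta)_+ .
\]
Both prices have no drift. Their squared volatilities are the constants $2$ and $1+|v_1|^2=2+2\delta(1+o(1))$.

The two boundaries satisfy $H^1-H^0=w\cdot\W-\Delta=w\cdot\bar\W$. Given $\W$, this is a Cameron--Martin shift of $W'$, once we extend it linearly to zero on $[-1,0]$. Its expected squared norm is $|w|^2(h/3+T/h)=O(L^{-2})$. By Pinsker's inequality, the distance between the two laws of $N$ tends to zero.

Since $\alpha=0$ and $\rho_0<1/2$, the theorem will follow from Proposition \ref{forget} once we verify \eqref{hide}, in both systems, for every fixed $\rho<1/2$ and large $n$. Fix $i$, $k$ and $E\in\mathcal E_k$, and drop the index $i$. For $i=1$ replace $w$ by $-w$, so that $D=\Delta_+$ in either case. We take
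\[
\Gamma_k=\{\Delta\le0\text{ on }[k-1,k+1]\}.
\]
All estimates below are uniform in $k$ and $E$.

\emph{Resampling the gap.} Write $w=w_\parallel+w_\perp$, with $w_\parallel$ parallel and $w_\perp$ orthogonal to $v_i$. For large $n$ we have $|w_\parallel|\le2\delta$, and $|w_\perp|\sim\eta$. Construct $\tilde\W$ from $\W$ by replacing the increments after time $k-h$ of the component orthogonal to $v_i$ with an independent copy. Define $\tilde\Delta$, $\tilde D$ and $\tilde\Gamma_k$ from $\tilde\W$. The price $X$ is unchanged, $(X,\tilde\Delta)$ has the law of $(X,\Delta)$, and $\tilde\Delta=\Delta$ up to time $k-h$.

Call $\W$ \emph{regular} if
\[
|\W_t-\W_u|\le L\,(|t-u|\vee n^{-10})^{1/2}\qquad\text{for all }u,t\in[-2h,T].
\]
Gaussian tail bounds and a union bound over a grid of mesh $n^{-10}$ show that this fails with probability at most $n^{-3}$. For a regular path and $u,t\in[-h,T]$,
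\begin{equation}\label{modulus}
|\Delta_t|\le2L^{-2},\qquad |\Delta_t-\Delta_u|\le4\eta L\,(|t-u|\vee n^{-10})^{1/2}.
\end{equation}
Given a regular $\W$, the variable $\tilde\Delta_k$ is Gaussian. Its mean is at most $2\delta Lh^{1/2}=2L^{-4}$ in absolute value, and its variance is $|w_\perp|^2h/3\sim L^{-6}/3$. Hence
\begin{equation}\label{half}
\P(\tilde\Delta_k\le-L^{-4}\mid\W)\ge\tfrac12-O(L^{-1})\qquad\text{for regular }\W .
\end{equation}
If $\tilde\Delta_k\le-L^{-4}$ and $\tilde\W$ is regular, then $\tilde\Gamma_k$ occurs by \eqref{modulus}.

Let $\E'$ denote integration over $W'$ alone, and fix $\theta>0$. We claim that, for large $n$, whenever $\W$ and $\tilde\W$ are regular and $\tilde\Gamma_k$ occurs,
\begin{equation}\label{claim}
\E'\,\Pi_{X+D}(E;X)\le e^{3\theta}\,\E'\,\Pi_{X+\tilde D}(E;X)+Cn^{-3}.
\end{equation}
The left-hand side is $\P(E\mid\W)$. So \eqref{half} and \eqref{claim} give
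\[
\P(E\cap\Gamma_k)=\E\big[\1_{\tilde\Gamma_k}\E'\,\Pi_{X+\tilde D}(E;X)\big]\ge e^{-3\theta}\big(\tfrac12-O(L^{-1})\big)\P(E)-Cn^{-3}.
\]
For small $\theta$ this is \eqref{hide}. It remains to prove \eqref{claim}, which we do in four steps with $\W$ and $\tilde\W$ fixed.

\emph{Step 1: cutting off.} Put $\chi_t=\min\{1,(k-t)_+\}$ and $\varphi=\chi(\tilde D-D)$. Then $\varphi$ vanishes outside $(k-h,k)$, and $D+\varphi=\tilde D$ up to time $k-1$. On $[k-1,k+1]$ we have $\tilde D=0$ and $0\le D+\varphi\le2L^{-2}$. By \eqref{lowering},
\[
\Pi_{X+D+\varphi}\le e^{\theta}\,\Pi_{X+\tilde D}.
\]
It is thus enough to compare the boundaries $X+D$ and $X+D+\varphi$.

\emph{Step 2: splitting the quotes.} Let $\mu(z)=\min\{e^{z-5L},1\}$ for $z\in\R$. Replace the intensity $\1(z\ge0)$ at height $z$ above the boundary by
\[
(1-\mu(z))\1(z\ge0)+\mu(z).
\]
This adds a total mass of at most $Tn^{-5}$, so it changes probabilities by less than $n^{-3}$. The two summands generate independent Poisson processes, which we call the first and the second component. The times and heights of the first component are independent of the boundary, and its times have rate at most $5L$. We condition on these times and heights.

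Let the \emph{nodes} be the integers in $[k-h,k]$ together with the times of the first component in that interval. Outside an event of probability $n^{-3}$, there are at most $ChL$ nodes and they are at least $n^{-10}$ apart. Let $\psi$ be the linear interpolation of $\varphi$ at the nodes, extended by zero, and put $e=\varphi-\psi$. By \eqref{modulus}, consecutive nodes $u<t$ satisfy
\[
|\varphi_t-\varphi_u|\le C\eta L\,(t-u)^{1/2}+CL^{-2}|\chi_t-\chi_u|.
\]
Moreover $|e|\le C\eta L$ outside $[k-1,k]$. Since $\eta^2h=L^{-6}$, we obtain
\begin{equation}\label{norms}
\|\psi\|^2\le CL^{-3},\qquad \sup|e|\le CL^{-2},\qquad \int e_t^2\,dt\le CL^{-4}.
\end{equation}

\emph{Step 3: from $X+D$ to $X+D+e$.} Condition also on $W'$. The function $e$ vanishes at all times of the first component, so these quotes are the same for both boundaries. The second components have intensities $\mu(z)$ and $\mu(z-e_t)$, where $z=y-X_t-D_t$. Call their laws $P$ and $P'$, and put $x=\log(\mu(z)/\mu(z-e_t))$. Then $|x|\le|e_t|$, and $x=0$ for $z\ge5L+1$.

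Take $\nu=L^{3/2}$, so that $\nu|x|\le1$ for large $n$. The exponential formula for Poisson processes gives
\[
\log\E_P\Big(\frac{dP}{dP'}\Big)^\nu=\iint\mu(z)\big(\exp(\nu x)-1-\nu+\nu\exp(-x)\big)\,dz\,dt\le4\nu^2\int e_t^2\,dt\le\frac CL .
\]
Here we bounded the bracket by $2\nu^2x^2$ and used $\int_{-\infty}^{5L+1}\mu=2$. By Markov's inequality,
\[
P\big(dP/dP'>\exp\theta\big)\le2\exp(-\theta L^{3/2})\le n^{-3}.
\]
So the probability of $E$ for the boundary $X+D$ is at most $\exp\theta$ times its probability for $X+D+e$, plus $n^{-3}$.

\emph{Step 4: from $X+D+e$ to $X+D+\varphi$.} Let $F(W')$ be the conditional probability of $E$ for the boundary $X+D+\varphi$. Replacing $W'$ by $W'-\psi$ turns this boundary into $X+D+e$ and leaves $X|_{[k,k+1]}$ unchanged. Thus $F(W'-\psi)$ is the conditional probability of $E$ for the boundary $X+D+e$. The shift $\psi$ does not depend on $W'$, so \eqref{gauss} and \eqref{norms} give
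\[
\E'F(W'-\psi)\le\exp(\theta)\,\E'F(W')+n^{-3}.
\]
Combine Steps 3 and 4, average over the first component, undo the change of intensity from Step 2, and apply Step 1. This proves \eqref{claim} and the theorem. \qed

\section{Proofs of Section \ref{sec:sharp}}\label{app:C}

We use Lemma \ref{reflect} with $M=X$ and write $G^c_t=2\int_0^tZ^c\,dX$. Note that
\[
\langle G^c\rangle_1=c^2\int_0^1U^2\,d\langle X\rangle\le c^2\,IV .
\]

\begin{proof}[Proof of Proposition \ref{ci}]
Apply Markov's inequality to the supermartingales $\exp(\theta G^c-\theta^2\langle G^c\rangle/2)$ with $\theta=\pm2s/c^3$. With probability at least $1-2e^{-x}$,
\[
|G_1^c|\le\frac sc\,IV+\frac{xc^3}{2s}.
\]
On this event, Lemma \ref{reflect}(a) and \eqref{sandwich} give
\[
c\,\TV^{c+s}(Y)\le\Big(1+\frac sc\Big)IV+\frac{xc^3}{2s},\qquad
c\,\TV^{c-s}(Y)\ge\Big(1-\frac sc\Big)IV-\frac{xc^3}{2s}-c^2 .
\]
Solving for $IV$ yields the interval. Both $\TV^{c\pm s}(Y)$ lie between $\TV^{c+2s}(X)$ and $\TV^{c-2s}(X)$. By Lemma \ref{reflect}(a), $c'\,\TV^{c'}(X)=IV+O_\P(c')$ as $c'\to0$. For $c\asymp\sqrt s$ both endpoints are therefore $IV+O_\P(\sqrt s)$.
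\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
\emph{Upper bound.} It suffices to consider an arbitrary sequence $s\to0$ with arbitrary models in $\mathcal C_s(v)$. Put $c_*=2v\sqrt s/x$. By Lemma \ref{reflect}(b) with $f(u)=u^2$,
\[
s^{-1}\langle G^{c_*}\rangle_1\to\frac{4v^3}{3x^2}\qquad\text{in probability}.
\]
By the Dambis--Dubins--Schwarz theorem, $s^{-1/2}G_1^{c_*}$ converges in law to $N(0,4v^3/(3x^2))$.

Let $c$ be deterministic with $c/c_*\to1$. Lemma \ref{reflect}(c) and the It\^o isometry give $G_1^{c\pm s}-G_1^{c_*}=o_\P(\sqrt s)$. By \eqref{sandwich} and Lemma \ref{reflect}(a),
\[
\frac c{c+s}\big(IV+G_1^{c+s}-(c+s)^2\big)\le c\,\TV^c(Y)\le\frac c{c-s}\big(IV+G_1^{c-s}\big).
\]
Since $sv/c_*=x\sqrt s/2$, it follows that
\begin{equation}\label{expansion}
\big|c\,\TV^c(Y)-IV-G_1^{c_*}\big|\le\tfrac12x\sqrt s+o_\P(\sqrt s).
\end{equation}
The same two-sided bound with $c=\sqrt s$ shows that $\sqrt s\,\TV^{\sqrt s}(Y)$ lies within $2s^{1/3}$ of $v$ with probability tending to one. In that case $\tilde v$ takes one of at most two deterministic values, both of which tend to $v$. Hence \eqref{expansion} also holds for $c=\hat c$. Each of the two error probabilities is therefore asymptotically at most
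\[
\Phi\Big(-\frac x2\Big(\frac{4v^3}{3x^2}\Big)^{-1/2}\Big)=\Phi\Big(-\frac{\sqrt3\,x^2}{4v^{3/2}}\Big).
\]

\emph{Lower bound.} Fix $x'>x$ and put $c=2v\sqrt s/x'$. Under $\P_0$ let $X^0=\sqrt v\,W$, and let $U$ be its normalized reflection at level $c$. Define
\[
X^1=X^0+s\,g(U),\qquad B=\min(X^0,X^1),\qquad A=\max(X^0,X^1).
\]
Then \eqref{corridor} holds for both $X^0$ and $X^1$. By \eqref{cubic},
\[
dX^1_t=\sqrt v\,\Big(1+\frac{2s}c\,g'(U_t)\Big)\big(dW_t-\vartheta_t\,dt\big),\qquad
\vartheta_t=\frac{6s\sqrt v\,U_t}{c^2\big(1+2sg'(U_t)/c\big)}.
\]
The process $\vartheta$ is bounded uniformly in $s$. Let $d\P_1/d\P_0=\exp(\int_0^1\vartheta\,dW-\frac12\int_0^1\vartheta^2\,dt)$, so that $X^1$ is a $\P_1$-martingale. Since $v\le\langle X^1\rangle_1\le v(1+3s/c)^2$, both $(\P_0,X^0)$ and $(\P_1,X^1)$ belong to $\mathcal C_s(v)$ for small $s$.

Lemma \ref{reflect}(b) gives, in $\P_0$-probability,
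\[
\frac{\langle X^1\rangle_1-v}{\sqrt s}\to2x',\qquad \int_0^1\vartheta_t^2\,dt\to d^2:=\frac{3x'^4}{4v^3}.
\]
So $\log(d\P_1/d\P_0)$ converges in law under $\P_0$ to $N(-d^2/2,d^2)$. Consequently $\P_1$ is contiguous to $\P_0$, and $1-\|\P_0-\P_1\|\to2\Phi(-d/2)$. In particular $\P_1(\langle X^1\rangle_1>v+2x\sqrt s)\to1$. For every estimator $\hat I$ we obtain
\begin{align*}
&\P_0\big(\hat I-v>x\sqrt s\big)+\P_1\big(\langle X^1\rangle_1-\hat I>x\sqrt s\big)\\
&\qquad\ge\P_0\big(\hat I>v+x\sqrt s\big)+\P_1\big(\hat I\le v+x\sqrt s\big)-o(1)\ \ge\ 2\Phi(-d/2)-o(1),
\end{align*}
uniformly in $\hat I$. Since $d/2=\sqrt3\,x'^2/(4v^{3/2})$, letting $x'\downarrow x$ completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{B24} Bibinger, M. (2024). Inference on the intraday spot volatility from high-frequency order prices with irregular microstructure noise. \emph{J. Appl. Probab.} 61, 858--885.

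\bibitem{BGJ} Bibinger, M., Gr\"uber, A. and Jirak, M. (2026). Asset-specific limit order microstructure noise: Parameter estimation and empirical evidence. arXiv:2608.05838.

\bibitem{BHR} Bibinger, M., Hautsch, N. and Ristig, A. (2026). Jump detection in high-frequency order prices. \emph{J. Econometrics} 253, 106133.

\bibitem{BJR} Bibinger, M., Jirak, M. and Rei{\ss}, M. (2016). Volatility estimation under one-sided errors with applications to limit order books. \emph{Ann. Appl. Probab.} 26, 2754--2790.

\bibitem{BS} Brunick, G. and Shreve, S. (2013). Mimicking an It\^o process by a solution of a stochastic differential equation. \emph{Ann. Appl. Probab.} 23, 1584--1628.

\bibitem{DR} Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.} 9, 211--407.

\bibitem{FBB} Fosset, A., Bouchaud, J.-P. and Benzaquen, M. (2020). Non-parametric estimation of quadratic Hawkes processes for order book events. arXiv:2005.05730.

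\bibitem{GJ} Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Stat.} 5, 225--242.

\bibitem{Gy} Gy\"ongy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields} 71, 501--516.

\bibitem{HL} Hansen, P. R. and Lunde, A. (2006). Realized variance and market microstructure noise. \emph{J. Bus. Econom. Statist.} 24, 127--161.

\bibitem{HLR} Huang, W., Lehalle, C.-A. and Rosenbaum, M. (2015). Simulating and analyzing order book data: The queue-reactive model. \emph{J. Amer. Statist. Assoc.} 110, 107--122.

\bibitem{Hu} Huber, P. J. (1968). Robust confidence limits. \emph{Z. Wahrsch. Verw. Gebiete} 10, 269--278.

\bibitem{JS} Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, Berlin.

\bibitem{KM} Kallsen, J. and Muhle-Karbe, J. (2015). Option pricing and hedging with small transaction costs. \emph{Math. Finance} 25, 702--723.

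\bibitem{KL} Kalnina, I. and Linton, O. (2008). Estimating quadratic variation consistently in the presence of endogenous and diurnal measurement error. \emph{J. Econometrics} 147, 47--59.

\bibitem{LZZ} Li, Y., Zhang, Z. and Zheng, X. (2013). Volatility inference in the presence of both endogenous time and microstructure noise. \emph{Stochastic Process. Appl.} 123, 2696--2727.

\bibitem{Lo} {\L}ochowski, R. M. (2011). On pathwise uniform approximation of processes with c\`adl\`ag trajectories by processes with finite total variation. arXiv:1106.2630.

\bibitem{LM} {\L}ochowski, R. M. and Mi{\l}o\'s, P. (2013). On truncated variation, upward truncated variation and downward truncated variation for diffusions. \emph{Stochastic Process. Appl.} 123, 446--474.

\bibitem{Reiss} Rei{\ss}, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. \emph{Ann. Statist.} 39, 772--802.

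\bibitem{RR} Robert, C. Y. and Rosenbaum, M. (2012). Volatility and covariation estimation when microstructure noise and trading times are endogenous. \emph{Math. Finance} 22, 133--164.

\bibitem{WW} Whalley, A. E. and Wilmott, P. (1997). An asymptotic analysis of an optimal hedging model for option pricing with transaction costs. \emph{Math. Finance} 7, 307--324.

\end{thebibliography}

\end{document}
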